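\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\tbsg}{\mathsf{TBSG}}
\newcommand{\ssg}{\mathsf{SimSG}}
\newcommand{\ppad}{\mathsf{PPAD}}
\newcommand{\pls}{\mathsf{PLS}}
\newcommand{\cls}{\mathsf{CLS}}
\newcommand{\ceil}{\mathrm{top}}
\newcommand{\probe}{\mathrm{probe}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Subgame-Perfect Equilibria of Discounted Turn-Based\\
Stochastic Games with Public Randomization Are in $\pls$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary equilibria of discounted general-sum stochastic games are $\ppad$-hard to compute, even in turn-based games. We consider what happens when players may use memory but all threats must remain credible.

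First, we prove that every turn-based game with a public randomization device has an \emph{exact} subgame-perfect equilibrium with rational probabilities and polynomially many memory states, and that finding one is in $\pls$. The number of players is arbitrary and the discount factor is given in binary. Hence this problem is not $\ppad$-hard unless $\ppad\subseteq\pls$.

Second, if an error $\eps$ given in binary is allowed, local search finds an equilibrium in pure strategies that use binary counters and no device. The same holds for subgame-perfect correlated $\eps$-equilibria of explicitly given simultaneous-move games, with a mediator whose recommendations become public after each step.

Third, for turn-based stopping games with public randomization we compute an exact subgame-perfect equilibrium in strongly polynomial time. Stationary equilibria are $\ppad$-hard already in this class.
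\end{abstract}

\section{Introduction}

Stochastic games~\cite{shapley} model agents who act repeatedly on a shared state. With discounted rewards they always have a stationary equilibrium~\cite{fink}, but finding one is hard. Jin, Muthukumar and Sidford~\cite{jms}, and independently Daskalakis, Golowich and Zhang~\cite{dgz}, proved $\ppad$-hardness for turn-based games ($\tbsg$s) with constant discount factor and constant error. Exact stationary equilibria of $\tbsg$s can be irrational with three players, and computing them is \textsc{SqrtSum}-hard with four~\cite{hn}.

There are two standard ways around this hardness. Backward induction on a truncated horizon is efficient when $1/(1-\gamma)$ is polynomial~\cite{jms}, but it prescribes arbitrary play after the cutoff. Minmax punishments give exact Nash equilibria~\cite{tr}, but the other players may have no reason to carry them out. Both methods give up a basic property of stationary equilibria: they remain equilibria after every history. This property is \emph{subgame perfection}.

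The authors of~\cite{jms} also found a class of games in which equilibria can be reached by local search. If each player is rewarded only at the one state she controls, and all rewards have the same sign, then the game has a potential. We ask, ``\emph{if we keep subgame perfection but allow memory, does local search suffice for arbitrary rewards?}'' We consider three versions of this question:
\begin{itemize}
\item \emph{\textbf{Exact equilibria}: can we avoid all error, for any number of players and any discount factor?}
\item \emph{\textbf{Pure strategies and simultaneous moves}: how much does the answer depend on the model?}
\item \emph{\textbf{Stopping games}: are there hard classes for stationary equilibria that become easy?}
\end{itemize}

\paragraph{Exact equilibria:}
Suppose the players observe a public coin, as is customary in the theory of repeated games. We show that every $\tbsg$ then has an exact subgame-perfect equilibrium (SPE) with a rational description of polynomial length, and that computing one is in $\pls$. The coin alone does not explain this. If a stationary profile uses a fresh coin at each step, future play does not depend on the toss, so averaging over it gives an ordinary stationary equilibrium.

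\paragraph{Pure strategies and simultaneous moves:}
Binary counters can replace the coin at the price of an exponentially small error. The same argument applies to simultaneous-move games ($\ssg$s) if a mediator correlates the players' actions.

\paragraph{Stopping games:}
Suppose that at each state all actions but one end the players' decisions. With a public coin, we find an exact SPE of such a game in strongly polynomial time. Without the coin, we find an exact pure SPE in time polynomial in the input size and $1/(1-\gamma)$.

\paragraph{Summary and additional implications:}
Table~\ref{tab} collects the results. They show that the $\ppad$-hardness of~\cite{jms,dgz} cannot extend to subgame-perfect equilibria with memory unless $\ppad\subseteq\pls$, an inclusion that fails relative to an oracle~\cite{morioka}. This remains true for exponentially small errors and exponentially long effective horizons.

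For general $\tbsg$s we prove neither a polynomial running time nor a matching lower bound. We also leave open whether exact SPEs are in $\pls$ without public randomization.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Equilibrium & Stopping $\tbsg$ & $\tbsg$ & $\ssg$ (correlated)\\
\hline\hline
Stationary, constant $\eps$ & $\ppad$-hard~\cite{hn} & $\ppad$-hard~\cite{jms,dgz} & $\ppad$-hard~\cite{jms,dgz}\\
\hline
SPE, exact, public coin & Strongly poly.\ (Thm.~\ref{thm:stop}) & In $\pls$ (Thm.~\ref{thm:exact}) & --\\
\hline
SPE, $\eps$ in binary & In $\pls$, pure (Thm.~\ref{thm:pure}) & In $\pls$, pure (Thm.~\ref{thm:pure}) & In $\pls$ (Thm.~\ref{thm:pure})\\
\hline
\end{tabular}
\caption{Complexity of discounted games. The upper bounds hold for any number of players and any discount factor given in binary.}\label{tab}
\end{table}

\paragraph{Paper Organization:}
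Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:overview} states the results, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:found} develops the tools. Sections~\ref{sec:exact}--\ref{sec:stop} prove the three theorems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Turn-based stochastic games.}
A $\tbsg$ has $n$ players, a set $S$ of $m$ states, and a discount factor $\gamma\in(0,1)$. At state $s$, the controller $i_s$ picks an action $a\in A_s$. The players receive rewards $r_{s,a}\in[0,1]^n$, and the next state is drawn from $p_{s,a}$. Each player maximizes the expectation of her coordinate of $(1-\gamma)\sum_{t\ge0}\gamma^t r_{s^t,a^t}$. All data, including $\gamma$, are rational and given in binary.

Let $C$ be the set of state-action pairs and $d=|C|$. Vector inequalities and the minimum $\wedge$ are coordinatewise.

\paragraph{Tables and policies.}
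A \emph{table} $U$ assigns a vector $U(s)\in[0,1]^n$ to each state, and $U_i\in[0,1]^S$ denotes the entries of player $i$. A \emph{policy} $\sigma$ picks one action at each state. Its Bellman operator is
\[
(T^\sigma U)(s)=(1-\gamma)r_{s,\sigma(s)}+\gamma\sum_{x}p_{s,\sigma(s)}(x)\,U(x),
\]
with fixed point $V^\sigma$. The controllers' action values form the vector $q(U)\in[0,1]^C$, where
\[
q_{s,a}(U)=(1-\gamma)(r_{s,a})_{i_s}+\gamma\ip{p_{s,a}}{U_{i_s}}.
\]
The map $q$ is affine and non-expansive in the maximum norm.

\paragraph{Subgame perfection.}
With \emph{public randomization}, everyone observes an independent uniform signal at each step, after seeing the state and before the action. A profile of history-dependent strategies is an \emph{$\eps$-SPE} if, after every history, no player can gain more than $\eps$ by switching to any other strategy. Histories include the current signal. An \emph{exact} SPE is a $0$-SPE.

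\paragraph{Plans and penal codes.}
A \emph{plan} $P$ is a finite automaton with an initial memory state. In memory state $\mu$ and game state $s$, the public signal draws an action $a$ and the next memory state $\mu'$ from a specified distribution. A triple $(s,a,\mu')$ that has positive probability for some $\mu$ is a \emph{move}. A plan is \emph{pure} if it does not use the signal. A policy is a pure plan with one memory state.

Let $V^\mu$ be the table of expected payoffs from memory state $\mu$, and let $V^P$ be the table of the initial memory state. The move $(s,a,\mu')$ has \emph{continuation} $V^{\mu'}$ and \emph{payoff} $q_{s,a}(V^{\mu'})$.

Following Abreu~\cite{abreu}, a \emph{penal code} is a family of plans $(P_c)_{c\in C}$. Play starts with one of them. Whenever a controller deviates to action $b$ at state $s$, the plan $P_{s,b}$ starts afresh at the next step. The code is \emph{$\eta$-enforcing} if every move $(s,a,\mu')$ of every plan satisfies
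\begin{equation}\label{eq:enforce}
q_{s,a}(V^{\mu'})\ \ge\ q_{s,b}(V^{P_{s,b}})-\eta\qquad\text{for all }b\in A_s\setminus\{a\}.
\end{equation}
We call the number $q_{s,b}(V^{P_{s,b}})$ the \emph{threat} against $(s,b)$. For an explicitly given code, \eqref{eq:enforce} can be checked in polynomial time by solving linear systems.

\paragraph{Local search.}
A $\pls$ problem~\cite{jpy} has configurations of polynomial length, an initial configuration, an integer potential, and a step that either increases the potential or declares the configuration locally optimal. All of these are computable in polynomial time. We say that a task is \emph{in $\pls$} if there is such a problem, every local optimum of which can be converted into a solution of the task in polynomial time.

\section{Overview of results and techniques}\label{sec:overview}

\subsection{Foundational properties}

Let $\phi\in[0,1]^C$ be a tentative list of threats, and let $\sigma_\phi$ be the policy that is greedy with respect to $\phi$. Playing $\sigma_\phi$ is enforceable as long as the continuation $U$ satisfies $q(U)\ge\phi$.

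Start with the continuation $V^\tau$ of some policy $\tau$ and place more and more steps of $\sigma_\phi$ in front of it. Either the inequality holds even for $V^{\sigma_\phi}$, or we meet a plan that is harsher than $\phi$ in some coordinate. In the second case we lower $\phi$ and repeat. We end with a new policy and the threats needed to support it.

These threats eventually revert to $\tau$, so they are credible only if $\tau$ is supported too. Repeating the construction gives a chain of policies that may be exponentially long. Our main combinatorial lemma (Lemma~\ref{lem:balance}) extracts from this chain $d$ threats that support each other. It does so with polynomial storage and a single increasing potential.

\subsection{Complexity of exact SPE in $\tbsg$s}

\begin{theorem}\label{thm:exact}
Every $\tbsg$ with public randomization has an exact SPE given by a $0$-enforcing penal code with at most $d(m+2)$ memory states and rational probabilities of polynomial bit length. Finding such a code is in $\pls$.
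\end{theorem}

The difficulty is exactness, because a new threat may improve on the old one by an arbitrarily small amount. Using the rank-one structure behind the pseudo-linearity lemma of~\cite{jms}, we show that a small improvement occurs only near a plan whose values have short denominators. We then round all such plans together.

\subsection{Pure strategies and simultaneous moves}

\begin{theorem}\label{thm:pure}
Let $\eps\in(0,1)$ be given in binary. The following tasks are in $\pls$:
\begin{enumerate}
\item[(a)] finding a pure $\eps$-SPE of a $\tbsg$ without public randomization;
\item[(b)] finding a subgame-perfect correlated $\eps$-equilibrium of an explicitly given $\ssg$, in the mediated model of Section~\ref{sec:sim}.
\end{enumerate}
The output is a penal code that is described with binary counters and can be executed in polynomial time per step. Its number of memory states is polynomial in the input size and $1/(1-\gamma)$.
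\end{theorem}

\subsection{Efficient algorithms for stopping games}

Call a state \emph{passive} if every state reachable from it, including itself, has only one action. Call an action \emph{terminal} if all its successors are passive. A \emph{stopping game} is a $\tbsg$ in which each state has at most one non-terminal action. The two-player games with $\gamma=1/2$ for which Hansen and Nie~\cite[Theorem 2]{hn} prove $\ppad$-hardness of stationary equilibria are stopping games.

\begin{theorem}\label{thm:stop}
In a stopping game with public randomization, an exact SPE can be computed in strongly polynomial time, by solving $O(m^3)$ linear systems of order $m$. Without public randomization, an exact pure SPE can be computed in time polynomial in the input size and $1/(1-\gamma)$.
\end{theorem}

\section{Related work}\label{sec:related}

\paragraph{Stationary equilibria:}
Besides~\cite{jms,dgz}, the closest work is that of Hansen and Nie~\cite{hn}, who show that exact stationary equilibria of two-player $\tbsg$s are $\ppad$-complete. Zinkevich, Greenwald and Littman~\cite{zgl} showed that value iteration can cycle in general-sum $\tbsg$s. Our search evaluates actions against the harshest continuations found so far, where value iteration uses the latest one.

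\paragraph{History-dependent equilibria:}
Penal codes with one punishment for each deviation, and their enforcement criterion, come from Abreu~\cite{abreu}. The set of SPE payoffs is the greatest fixed point of the operator of Abreu, Pearce and Stacchetti~\cite{aps}. Murray and Gordon~\cite{mg} and MacDermed and Isbell~\cite{mi} iterate such operators to compute correlated equilibria of stochastic games.

Gan and Majumdar~\cite{gm} analyze this method rigorously. They solve the harder problem of approximating an \emph{optimal} equilibrium. Their running time is polynomial in $(\eps(1-\gamma))^{-(n+1)}$, with a better dependence on $n$ in turn-based games, and they show that exact optimal equilibria can be irrational. We seek one equilibrium and never represent a payoff set.

Characterizing SPEs through per-state thresholds is also an existing idea, used for undiscounted perfect-information games in~\cite{fksv,brv}. Those procedures raise thresholds by minimizing over all plays consistent with the current ones. Ours inspects one greedy policy at a time. The ranked stack in Lemma~\ref{lem:balance} is modelled on progress measures for Rabin conditions~\cite{kk}. Public randomization in undiscounted quitting games is studied in~\cite{ss}.

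\paragraph{The zero-sum case:}
Zero-sum $\tbsg$s have pure stationary solutions, computable in strongly polynomial time for fixed $\gamma$~\cite{hmz}. Recent preprints give polynomial-time algorithms for zero-sum games with any discount factor (see~\cite{acit} and the references there) and a quasi-polynomial algorithm for Tarski fixed points~\cite{tarski}. These methods rely on contraction or monotonicity. General-sum value iteration has neither property, and we do not use them.

\section{Foundational properties}\label{sec:found}

\subsection{Penal codes and greedy moves}

\begin{lemma}[One-shot deviations]\label{lem:penal}
An $\eta$-enforcing penal code is an $\eta/(1-\gamma)$-SPE.
\end{lemma}

\begin{proof}
Fix a history, a player, and an alternative strategy for her. Count time from that history. Let $r_t$ be her reward at step $t$. Let $w_t$ be her expected payoff from step $t$ onward if everyone complies from then on, given the history $H_t$ up to and including the signal at step $t$. By~\eqref{eq:enforce},
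\[
\mathbb E[(1-\gamma)r_t+\gamma w_{t+1}\mid H_t]\le w_t+\eta .
\]
Multiply by $\gamma^t$, take expectations and sum. Her payoff is at most $w_0+\eta/(1-\gamma)$.
\end{proof}

For $\phi\in\mathbb R^C$, let $\sigma_\phi(s)$ be the first action maximizing $\phi_{s,a}$. We use three terms throughout.
\begin{itemize}
\item A table $U$ is \emph{$\phi$-safe} if $q(U)\ge\phi$.
\item The vector $\phi$ is \emph{closed} if $V^{\sigma_\phi}$ is $\phi$-safe. In particular, the zero vector is closed.
\item A move at $s$ is \emph{$\phi$-admissible} if its payoff is at least $\max_b\phi_{s,b}$.
\end{itemize}

\begin{lemma}[Greedy moves]\label{lem:greedy}
Let $\theta\le\psi$ and $\eta\ge0$. A move that plays $\sigma_\psi(s)$ and has a $(\psi-\eta)$-safe continuation is $(\theta-\eta)$-admissible. In particular, if $\chi\ge\theta$ is closed, then all moves of the policy $\sigma_\chi$ are $\theta$-admissible.
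\end{lemma}

\begin{proof}
The payoff is at least $\psi_{s,\sigma_\psi(s)}-\eta=\max_b\psi_{s,b}-\eta$.
\end{proof}

\subsection{Rank-one updates}

Fix a policy $\sigma$, a set $Z\subseteq S$, and a plan $P$ with table $U$. We define two ways to place $\sigma$ in front of $P$.
\begin{itemize}
\item Let $T_ZU$ equal $T^\sigma U$ on $Z$ and $U$ elsewhere. This is the table of the plan that plays $\sigma$ once if the current state is in $Z$, and then starts $P$. The new moves have continuation $U$.
\item Let $R_ZU$ be the unique table that equals $U$ off $Z$ and is fixed by $T^\sigma$ on $Z$. This is the table of the plan that plays $\sigma$ until the state is outside $Z$, and then starts $P$. The new moves have continuation $R_ZU$.
\end{itemize}
Each construction adds one memory state. Both maps are affine and non-expansive, $R_\emptyset U=U$, and $R_SU=V^\sigma$.

Now let $s\notin Z$ and $Z'=Z\cup\{s\}$. Put
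\[
Y=R_ZU,\qquad Y'=R_{Z'}U,\qquad \Delta=Y'(s)-Y(s)\in[-1,1]^n .
\]
Let $h:S\to[0,1]$ be the solution of $h(s)=1$, $h=0$ off $Z'$, and $h(x)=\gamma\ip{p_{x,\sigma(x)}}{h}$ on $Z$. Thus $h(x)>0$ exactly when $\sigma$ can lead from $x$ to $s$ through $Z$. Put $\rho=\gamma\ip{p_{s,\sigma(s)}}{h}\le\gamma$. For $f:S\to\mathbb R$, write $f\Delta$ for the array $x\mapsto f(x)\Delta$. Finally, define
\[
Y_u=Y'-u\,h\Delta\qquad(0\le u\le1).
\]
The next lemma is a form of the pseudo-linearity lemma of~\cite{jms}. We use that the whole table moves along one segment, for all players at once.

\begin{lemma}[Segments]\label{lem:segment}
\begin{enumerate}
\item[(a)] $Y_1=Y$ and $\|Y_u-Y'\|_\infty\le u$.
\item[(b)] $R_ZT_{\{s\}}Y_u=Y_{\rho u}$.
\item[(c)] Consider the plan that plays $\sigma$ on $Z$, plays $\sigma$ at $s$ with probability $\alpha=(1-u)/(1-\rho u)$, and otherwise starts $P$. Its table is $Y_u$. It adds one memory state, and its new moves have continuation $Y_u$.
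\end{enumerate}
\end{lemma}

\begin{proof}
The difference $Y'-Y$ vanishes off $Z'$, equals $\Delta$ at $s$, and satisfies the homogeneous Bellman equation on $Z$. Hence it equals $h\Delta$, which gives (a).

Since $T^\sigma$ fixes $Y'$ on $Z'$, it fixes $Y_u$ on $Z$, and $(T^\sigma Y_u)(s)=Y'(s)-\rho u\Delta$. So $T_{\{s\}}Y_u$ agrees with $Y_{\rho u}$ off $Z$, which gives (b).

For (c), note that $U(s)=Y'(s)-\Delta$ and $u=\alpha\rho u+1-\alpha$. Therefore $Y_u(s)=\alpha(T^\sigma Y_u)(s)+(1-\alpha)U(s)$. So $Y_u$ solves the evaluation equations of the plan.
\end{proof}

\subsection{Balancing threats by local search}

This subsection is purely combinatorial. Identify $C$ with $\{1,\dots,d\}$. Let $\Lambda\subseteq[0,1]$ be a set of rationals with denominators at most $N$, with $0\in\Lambda$.

\begin{definition}\label{def:system}
A \emph{probing system} consists of:
\begin{itemize}
\item a set of \emph{closed} vectors in $\Lambda^C$ that contains $0$;
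\item a vector $\ceil(\chi)\in\Lambda^C$ for each closed $\chi$;
\item for each closed $\chi$ and each non-closed $\psi\in\Lambda^C$ with $\psi\le\ceil(\chi)$, a pair $\probe(\chi,\psi)=(c,z)$ with $z\in\Lambda$ and $z<\psi_c$.
\end{itemize}
It is \emph{efficient} if $d$ and $\log N$ are polynomial, and membership in $\Lambda$, closedness, $\ceil$ and $\probe$ are computable in polynomial time.

A \emph{record for $c$} has one of two forms:
\begin{itemize}
\item a closed vector $\chi$, with \emph{value} $\ceil(\chi)_c$ and \emph{demand} $\chi$;
\item a pair $(\chi,\psi)$ with $\probe(\chi,\psi)=(c,z)$, with \emph{value} $z$ and \emph{demand} $\chi\wedge\psi$.
\end{itemize}
A \emph{bundle} $B$ has one record for each $c$. Let $v(B)$ be its vector of values and $w(B)$ the minimum of its demands. The bundle is \emph{balanced} if $v(B)\le w(B)$.
\end{definition}

In our applications a record stands for a plan. Its value measures the threat that the plan provides, and its demand lists the threats that the plan needs.

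\begin{lemma}[Balancing]\label{lem:balance}
Every efficient probing system has a balanced bundle, and finding one is in $\pls$.
\end{lemma}

\begin{proof}
The \emph{rank} of an unbalanced bundle $B$ is the least $j$ with $v_j(B)>w_j(B)$. Let $B\sqcap B'$ keep, for each $c$, the record with the smaller value. Then
\[
v(B\sqcap B')=v(B)\wedge v(B'),\qquad w(B\sqcap B')\ge w(B)\wedge w(B').
\]

\textbf{Configurations.} A configuration consists of a closed $\chi$, a working bundle $B$, and a possibly empty stack of unbalanced bundles $B_1,\dots,B_k$, such that:
\begin{enumerate}
\item[(I1)] $v(B)\le\ceil(\chi)$ and $w(B)\ge\chi\wedge v(B)$;
\item[(I2)] $\rank(B_1)>\dots>\rank(B_k)$;
\item[(I3)] $v(B_i)\le\chi$ for all $i$, and $v(B_i)\le w(B_{i'})$ whenever $i<i'$.
\end{enumerate}
We have $k\le d$, so configurations have polynomial length and can be recognized in polynomial time. The \emph{fresh bundle} of $\chi$ uses the record $\chi$ for every coordinate, and it satisfies (I1). The initial configuration has $\chi=0$, its fresh bundle, and an empty stack.

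\textbf{Potential.} For $1\le j\le d$, let $\pi_j=1+\lfloor N^2w_j(B_i)\rfloor$ if some $B_i$ has rank $j$, and $\pi_j=0$ otherwise. Let $\pi_0=\sum_c(N^2-\lfloor N^2v_c(B)\rfloor)$. The potential is $(\pi_d,\dots,\pi_1,\pi_0)$ in lexicographic order, read as one integer of polynomial length. Distinct elements of $\Lambda$ differ by at least $N^{-2}$, so the floors preserve strict inequalities.

Write $\phi=v(B)$. There are two kinds of step.

\textbf{Descent step.} If $\phi$ is not closed, let $(c,z)=\probe(\chi,\phi)$ and replace the record for $c$ in $B$ by $(\chi,\phi)$. This preserves (I1), leaves the stack unchanged, and increases $\pi_0$.

\textbf{Merge step.} If $\phi$ is closed, put $B_i'=B_i\sqcap B$ for $i\le k$, and $B'_{k+1}=B$. If one of these bundles is balanced, the configuration is a local optimum and we output that bundle. Assume that none is.

By convention set $w(B_{k+1})=\chi$ and $\rank(B_{k+1})=0$. By (I1),
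\begin{equation}\label{eq:master}
w(B_i')\ge w(B_i)\wedge\chi\wedge\phi\qquad(i\le k+1).
\end{equation}
For $i\le k$, (I3) gives $v(B_i')\le\chi\wedge\phi$. For $i=k+1$ we have $w(B_i)=\chi$ and $v(B_i')=\phi$. In both cases~\eqref{eq:master} yields
\begin{equation}\label{eq:key}
w(B_i')\ge w(B_i)\wedge v(B_i').
\end{equation}
We draw three conclusions.
\begin{enumerate}
\item[(i)] Ranks do not decrease. Indeed, if $i\le k$ and $v_j(B_i)\le w_j(B_i)$, then $v_j(B_i')\le w_j(B_i)$, and~\eqref{eq:key} gives $v_j(B_i')\le w_j(B_i')$.
\item[(ii)] If $B_i'$ has rank $j$, then $w_j(B_i')\ge w_j(B_i)$. This follows from~\eqref{eq:key} and $w_j(B_i')<v_j(B_i')$.
\item[(iii)] The list $B_1',\dots,B_{k+1}'$ satisfies (I3) with $\phi$ in place of $\chi$. Clearly $v(B_i')\le\phi$. For $i<i'$, \eqref{eq:master} and (I3) give $w(B'_{i'})\ge v(B_i)\wedge\phi=v(B_i')$.
\end{enumerate}

Among the indices whose rank increased, let $\ell$ have the largest new rank, and call this rank $j$. Such an index exists because the rank at $k+1$ increased. Every $B_i$ of rank greater than $j$ keeps its rank, by the choice of $j$. It also has $i<\ell$, by (I2).

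The new stack consists of the corresponding bundles $B_i'$, followed by $B_\ell'$. The new closed vector is $\phi$, and the new working bundle is its fresh bundle. Conditions (I1)--(I3) hold.

By (ii), no digit above $\pi_j$ decreases. If no old bundle had rank $j$, then $\pi_j$ increases from $0$. If $B_i$ had rank $j$, then $i<\ell$ because $\rank(B_\ell)<j$. In that case (ii) and (I3) give
\[
w_j(B_\ell')\ \ge\ w_j(B_\ell)\ \ge\ v_j(B_i)\ >\ w_j(B_i),
\]
so $\pi_j$ increases again. Thus every step increases the potential, and every local optimum yields a balanced bundle.
\end{proof}

\section{Membership of exact SPE in $\pls$}\label{sec:exact}

We build a probing system and then round its balanced bundle to an exact equilibrium.

\paragraph{Parameters.}
Let $E$ be a common denominator of all entries of the vectors $\gamma p_{s,a}$ and $(1-\gamma)r_{s,a}$. Set
\[
D=(2E)^m,\qquad \kappa=D^{-7},\qquad \delta=(\kappa/2)^{d+1}.
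\]
A \emph{hybrid plan} plays a policy $\sigma$ while the state is in a set $Z$, and then plays a policy $\tau$ forever. Its table is $R_ZV^\tau$. A \emph{hybrid value} is an entry of $q(R_ZV^\tau)$ for some $\sigma$, $\tau$ and $Z$. The payoff of every move of a hybrid plan is a hybrid value.

After multiplication by $E$, the linear systems defining $V^\tau$, $R_ZV^\tau$ and $h$ have integer matrices with absolute row sums at most $2E$. Their determinants are therefore at most $D$ in absolute value. By Cramer's rule, $V^\tau$ and $h$ each have a common denominator at most $D$, and $R_ZV^\tau$ has one at most $D^2$. So hybrid values have denominators at most $D^3$, and
\begin{equation}\label{eq:gap}
\text{distinct hybrid values differ by at least }\kappa .
\end{equation}

\begin{lemma}[Crossing]\label{lem:cross}
Let $\tau$ be a policy, and let $\psi$ be a rational vector that is not closed and satisfies $\psi\le q(V^\tau)$. In polynomial time we can find a coordinate $c$, a number $u\in(0,1]$, a hybrid plan $H$, and a plan $P$ with at most $m+2$ memory states, such that:
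\begin{enumerate}
\item[(a)] $q_c(V^H)\le q_c(V^P)<\psi_c-\kappa u$;
\item[(b)] every move of $P$ is a move of $\tau$, or plays $\sigma_\psi$ with a $\psi$-safe continuation;
\item[(c)] every move of $H$ is a move of $\tau$, or plays $\sigma_\psi$ with a $(\psi-u)$-safe continuation.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=\sigma_\psi$, and write ``safe'' for ``$\psi$-safe''. The table $R_\emptyset V^\tau=V^\tau$ is safe and $R_SV^\tau=V^\sigma$ is not. By adding states one at a time, we find $Z$ and $Z'=Z\cup\{s\}$ such that $Y=R_ZV^\tau$ is safe and $Y'=R_{Z'}V^\tau$ is not. We use the notation of Lemma~\ref{lem:segment}.

Let $u$ be the least number for which $Y_u$ is safe. Then $u>0$, and some coordinate $c_0$ satisfies
\begin{equation}\label{eq:tight}
q_{c_0}(Y')<\psi_{c_0}=q_{c_0}(Y_u).
\end{equation}
Let $H$ be the hybrid plan with table $Y'$. Lemma~\ref{lem:segment}(a) gives (c).

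To get strictly below $\psi$, we take half steps:
\[
U_0=Y_u,\qquad U_{k+1}=\tfrac12\,(U_k+T_{Z'}U_k).
\]
Let $(Lf)(x)=\gamma\ip{p_{x,\sigma(x)}}{f}$ for $x\in Z'$, and $(Lf)(x)=0$ otherwise. Then
\[
U_k=Y'-u\,f_k\Delta,\qquad f_0=h,\qquad f_{k+1}=\tfrac12(f_k+Lf_k)\ge0 .
\]
Let $e_s$ be the indicator of $s$. Since $Lh=h-(1-\rho)e_s$, the sequence $f_k$ is non-increasing. Moreover, $g_k=h-f_k$ satisfies
\[
g_0=0,\qquad g_{k+1}=\tfrac12\bigl(g_k+Lg_k+(1-\rho)e_s\bigr).
\]
Hence $g_k(x)>0$ whenever $\sigma$ can lead from $x$ to $s$ through $Z$ in fewer than $k$ steps. In particular, $g_m$ is positive on the support of $h$.

Let $i_0$ be the controller at $c_0$. By~\eqref{eq:tight}, $\Delta_{i_0}\ip{p_{c_0}}{h}<0$. Therefore
\[
q_{c_0}(U_m)-\psi_{c_0}=u\gamma\,\Delta_{i_0}\ip{p_{c_0}}{g_m}<0,
\]
so $U_m$ is unsafe. Take the least $k<m$ for which $U_{k+1}$ is unsafe, and a coordinate $c$ with $q_c(U_{k+1})<\psi_c$. Let $i$ be the controller at $c$. Then
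\[
0<q_c(U_k)-q_c(U_{k+1})=u\beta,\qquad\text{where}\quad\beta=-\gamma\,\Delta_i\ip{p_c}{f_k-f_{k+1}} .
\]
So $\beta>0$ and $\Delta_i<0$.

The vector $f_k-f_{k+1}$ has a common denominator at most $D(2E)^m=D^2$. The number $\Delta_i$ has denominator at most $D^4$, and $\gamma p_c$ has denominator $E$. Hence $\beta\ge\kappa$. Note that this bound does not depend on the bit length of $\psi$.

Let $P$ be the plan with table $T_{Z'}U_k=2U_{k+1}-U_k$. Then
\[
q_c(V^P)=q_c(U_{k+1})-u\beta<\psi_c-\kappa u .
\]
Also $V^P=Y'-u(Lf_k)\Delta$ and $\Delta_i<0$, so $V^P_i\ge Y'_i$. This proves (a).

It remains to realize $P$. The table $U_0$ is realized by Lemma~\ref{lem:segment}(c). Each of $U_1,\dots,U_k$ adds one memory state that tosses a fair public coin, and the final step adds one more. Counting $\tau$, this gives at most $m+2$ memory states. Every move outside $\tau$ plays $\sigma$ and continues with one of the safe tables $U_0,\dots,U_k$. This proves (b).
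\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{The probing system.} Let $\Lambda$ consist of all $z\in[0,1]$ such that $z/\delta$ has denominator at most $D^3$. Since $1/\delta$ is an integer, $\Lambda$ contains $0$ and all hybrid values. It is also closed under subtracting $\delta$, as long as the result is non-negative. We may take $N=D^3/\delta$.

Use the closed vectors of Section~\ref{sec:found}, and set $\ceil(\chi)=q(V^{\sigma_\chi})$. To evaluate $\probe(\chi,\psi)$, apply Lemma~\ref{lem:cross} with $\tau=\sigma_\chi$ and return
\[
\bigl(c,\ \max\{q_c(V^H),\ \psi_c-\delta\}\bigr).
\]
The returned number lies in $\Lambda$ and is smaller than $\psi_c$. The system is efficient, so Lemma~\ref{lem:balance} gives a balanced bundle. Let $\theta$ be its vector of values. Every $\chi$ and $\psi$ in its records is at least $\theta$.

\textbf{Two candidates for each threat.} If the record for $c$ is a pair $(\chi,\psi)$, let $u_c$, $H_c$ and $P_c^*$ be the output of Lemma~\ref{lem:cross}. If it is a single vector $\chi$, let $u_c=0$ and $H_c=\sigma_\chi$. Lemmas~\ref{lem:greedy} and~\ref{lem:cross} give two facts.
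\begin{enumerate}
\item[(H)] We have $q_c(V^{H_c})\le\theta_c$, and all moves of $H_c$ are $(\theta-u_c)$-admissible.
\item[(P)] If $u_c>0$, then $q_c(V^{P^*_c})\le\theta_c+\delta-\kappa u_c$, and all moves of $P^*_c$ are $\theta$-admissible.
\end{enumerate}

\textbf{Rounding.} Put $\zeta_j=\delta(2/\kappa)^j$. The $d+1$ intervals $(\zeta_j,\zeta_{j+1}]$ for $0\le j\le d$ are disjoint, so one of them contains none of the $d$ numbers $u_c$. Let $\zeta$ be its left endpoint. Then $\delta\le\zeta\le\kappa/2$, and each $u_c$ is either at most $\zeta$ or greater than $2\zeta/\kappa$.

Set $P_c=H_c$ in the first case and $P_c=P_c^*$ in the second. We check~\eqref{eq:enforce} with $\eta=0$ for a move at $s$ and a deviation $c=(s,b)$. There are three cases.
\begin{itemize}
\item The threat comes from $P^*_c$. By (P) it is at most $\theta_c+\delta-2\zeta\le\theta_c-\zeta$. Every move in the code is $(\theta-\zeta)$-admissible, so its payoff is at least the threat.
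\item The threat comes from $H_c$ and the move belongs to some $P^*_{c'}$. The threat is at most $\theta_c$ and the payoff is at least $\theta_c$.
\item The threat comes from $H_c$ and the move belongs to some $H_{c'}$. The payoff is at least the threat minus $\zeta$. Both are hybrid values and $\zeta<\kappa$, so by~\eqref{eq:gap} the payoff is at least the threat.
\end{itemize}
The code is $0$-enforcing, so it is an exact SPE by Lemma~\ref{lem:penal}. It has at most $d(m+2)$ memory states. It is computed from the bundle in polynomial time, so its probabilities have polynomial bit length.
\end{proof}

\begin{corollary}
Consider the problem of finding a $0$-enforcing penal code of polynomially bounded length for a $\tbsg$ with public randomization. It is not $\ppad$-hard unless $\ppad\subseteq\pls$. For two players it lies in $\cls$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:exact}. For two players, computing an exact mixed stationary profile that is an equilibrium from every state is in $\ppad$~\cite[Theorem 1]{hn}. In such a profile every action played with positive probability is optimal. Using it as every plan, with the coin doing the mixing, gives a $0$-enforcing code. Finally, $\ppad\cap\pls=\cls$~\cite{fghs}.
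\end{proof}

\section{Complexity results for approximate equilibria}\label{sec:pure}

In this section we set $1/\delta=\lceil 3/(\eps(1-\gamma))\rceil$ and $\Lambda=\delta\mathbb Z\cap[0,1]$. We also set $M=\lceil\log_2(1/\delta)\rceil\cdot\lceil1/(1-\gamma)\rceil$, so that $\gamma^M\le\delta$.

\subsection{Pure strategies in $\tbsg$s}

\begin{lemma}[Crossing with counters]\label{lem:counter}
Let $\tau$ be a policy, and let $\psi\in\Lambda^C$ be a vector that is not closed and satisfies $\psi\le q(V^\tau)$. In polynomial time we can find a coordinate $c$ with $\psi_c>0$ and a pure plan $P$ such that:
\begin{enumerate}
\item[(a)] $q_c(V^P)<\psi_c+\delta$;
\item[(b)] every move of $P$ is a move of $\tau$, or plays $\sigma_\psi$ with a $(\psi-\delta)$-safe continuation.
\end{enumerate}
The plan has $O(mM)$ memory states and is described by at most $m$ blocks with binary counters.
\end{lemma}

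\begin{proof}
Let $\sigma=\sigma_\psi$. Call a table $U$ \emph{good} if $q(U)\ge\psi-\delta$, and \emph{bad at $c$} if $q_c(U)<\psi_c$. The latter implies $\psi_c>0$. A table may be both good and bad. Given an approximation of $q(U)$ within $\delta/4$, comparing it with $\psi-\delta/2$ certifies one of the two properties. We call this comparison a \emph{test}.

\textbf{Correctness.} We maintain a set $Z'$ and a pure plan that satisfies (b) and has a good table $U$. We also maintain a coordinate at which $R_{Z'}U$ is bad. Initially the plan is $\tau$ and $Z'=S$.

If $Z'=\emptyset$, then $U$ itself is bad and we return its plan. Otherwise pick $s\in Z'$, put $Z=Z'\setminus\{s\}$, and define
\[
U_j=(R_ZT_{\{s\}})^jR_ZU .
\]
This is the table of the following block: play $\sigma$ while in $Z'$, and start the old plan on leaving $Z'$ or at the $(j+1)$-st visit to $s$. The new moves of the block have continuations among $U_0,\dots,U_j$.

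By Lemma~\ref{lem:segment}, $U_j=Y_{\rho^j}$, so these continuations lie on the segment between $U_0$ and $U_j$. Hence the extended plan satisfies (b) whenever $U_0$ and $U_j$ are good. We proceed as follows.
\begin{enumerate}
\item If $U_0=R_ZU$ tests bad, continue with the same plan and the set $Z$.
\item Otherwise, if $U_M$ tests good, return its plan. It is within $\gamma^M\le\delta$ of $R_{Z'}U$, so (a) holds at the stored coordinate.
\item Otherwise, use bisection to find $j<M$ such that $U_j$ tests good and $U_{j+1}$ tests bad. The plan with table $U'=T_{\{s\}}U_j$ satisfies (b). If $U'$ tests bad, return this plan. If not, continue with it and the set $Z$. The invariant holds because $R_ZU'=U_{j+1}$ is bad.
\end{enumerate}

\textbf{Runtime.} Each round removes a state from $Z'$ and makes $O(\log M)$ tests. Every tested table is obtained from $V^\tau$ by $O(m)$ non-expansive maps of the forms $T_{\{s\}}$, $R_Z$ and
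\[
U\mapsto R_{Z'}U+\rho^j(R_ZU-R_{Z'}U).
\]
Each map can be evaluated to any given number of bits in polynomial time, using repeated squaring for $\rho^j$. Rounding errors at most add up along the composition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}(a)]
Let $\ceil(\chi)$ be $q(V^{\sigma_\chi})$ rounded down to $\Lambda^C$. Let $\probe(\chi,\psi)=(c,\psi_c-\delta)$, where $c$ comes from Lemma~\ref{lem:counter} with $\tau=\sigma_\chi$. This probing system is efficient.

Take a balanced bundle with value vector $\theta$. Let $P_c$ be $\sigma_\chi$ if the record for $c$ is a single vector $\chi$, and the plan from Lemma~\ref{lem:counter} otherwise. Then $q_c(V^{P_c})\le\theta_c+2\delta$. By Lemma~\ref{lem:greedy}, all moves are $(\theta-\delta)$-admissible. The code is therefore $3\delta$-enforcing, and Lemma~\ref{lem:penal} shows that it is an $\eps$-SPE.

Executing the code requires only the current plan, block and counter.
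\end{proof}

\subsection{Correlated equilibria in $\ssg$s}\label{sec:sim}

In a $\ssg$, all players act simultaneously. Rewards and transitions are listed for every state and joint action $\mathbf a$. At each step a mediator draws a joint action and privately tells each player her component. At the end of the step, the recommendations and the actual actions become public.

A mediator is a \emph{subgame-perfect correlated $\eps$-equilibrium} if, after every public history, no player can gain more than $\eps$ by any strategy. Her strategy may depend on the recommendations she receives.

\begin{proof}[Proof of Theorem~\ref{thm:pure}(b)]
Let $C$ now be the set of triples $(i,s,\mathbf a)$, and define
\[
q_{i,s,\mathbf a}(U)=(1-\gamma)(r_{s,\mathbf a})_i+\gamma\ip{p_{s,\mathbf a}}{U_i}.
\]
Let $\sigma_\phi(s)$ be a correlated equilibrium of the one-shot game with payoffs $\phi_{i,s,\mathbf a}$, selected by a fixed polynomial-time linear programming algorithm. The operator $T^{\sigma_\phi}$ uses the rewards and transitions averaged under $\sigma_\phi$.

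With these definitions of $q$ and $\sigma_\phi$, the proofs of Lemma~\ref{lem:segment}(a,b) and Lemma~\ref{lem:counter} are unchanged. So is the probing system in part (a). We obtain a vector $\theta$ and plans $P_c$ with $q_c(V^{P_c})\le\theta_c+2\delta$. At each step, each plan draws from $\sigma_\psi(s)$ for some $\psi\ge\theta$, and it continues with a table $U$ satisfying $q(U)\ge\psi-\delta$.

If player $i$ disobeys and the joint action played is $\mathbf b$, the mediator starts $P_{i,s,\mathbf b}$. If several players disobey, it punishes the first of them.

Suppose player $i$ is told to play $a_i$ and plays $b_i\ne a_i$. Her expected payoff, if she complies afterwards, is at most
\[
\mathbb E[\psi_{i,s,(b_i,\mathbf a_{-i})}\mid a_i]+2\delta
\ \le\ \mathbb E[\psi_{i,s,\mathbf a}\mid a_i]+2\delta
\ \le\ \mathbb E[q_{i,s,\mathbf a}(U)\mid a_i]+3\delta .
\]
The first inequality holds because $\sigma_\psi(s)$ is a correlated equilibrium for $\psi$. Thus a single deviation gains at most $3\delta$. The summation in Lemma~\ref{lem:penal} bounds the total gain by $3\delta/(1-\gamma)\le\eps$.
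\end{proof}

\section{Complexity results for stopping games}\label{sec:stop}

For a terminal action, $q_{s,a}(V^P)$ is the same for all plans $P$. Let $S^*$ be the set of states that have both a terminal and a non-terminal action. At $s\in S^*$, call the non-terminal action \emph{go}. Call the controller's best terminal action \emph{stop}, and let $o_s$ be its payoff. Every other state has a single action or only terminal actions, and there we fix an action that is best for the controller.

For $X\subseteq S^*$, let $\sigma_X$ be the policy that stops on $X$ and goes on $S^*\setminus X$. We adapt our terms to sets.
\begin{itemize}
\item A table $U$ is \emph{$X$-safe} if $q_{s,\mathrm{go}}(U)\ge o_s$ for all $s\in S^*\setminus X$.
\item The set $X$ is \emph{closed} if $V^{\sigma_X}$ is $X$-safe.
\item A plan $P$ \emph{deters} $s$ if $q_{s,\mathrm{go}}(V^P)\le o_s$.
\end{itemize}

\paragraph{The algorithm.}
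Start with the closed set $X_0=S^*$. For $j=1,\dots,m+1$, perform the following round with $\tau=\sigma_{X_{j-1}}$.
\begin{enumerate}
\item Let $X$ be the set of states of $S^*$ that $\tau$ deters. Store $\tau$ as the plan for each of them.
\item While $X$ is not closed, find a plan that deters some $x\in S^*\setminus X$. Each of its moves must be a move of $\tau$, or play $\sigma_X$ with an $X$-safe continuation. Store this plan for $x$ and add $x$ to $X$.
\item Set $X_j=X$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
\textbf{Implementing step 2.} Throughout a round, $V^\tau$ is $X$-safe. In step 2, $V^{\sigma_X}$ is not. Put $\sigma=\sigma_X$.

With public randomization, add states one at a time to find $Z$ and $s$ such that $R_ZV^\tau$ is $X$-safe and $R_{Z\cup\{s\}}V^\tau$ is not. Take the least $u$ for which $Y_u$ is $X$-safe. Some $x\in S^*\setminus X$ then has $q_{x,\mathrm{go}}(Y_u)=o_x$. The plan of Lemma~\ref{lem:segment}(c) is as required.

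Without public randomization, take the least $k$ for which $(T^\sigma)^kV^\tau$ is not $X$-safe. Use the plan that plays $\sigma$ for $k$ steps and then $\tau$. The numbers $o_x$ and $q_{x,\mathrm{go}}(V^\sigma)$ are hybrid values, so by~\eqref{eq:gap} the table $V^\sigma$ violates safety by at least $\kappa$. Hence $k\le\lceil\ln(2/\kappa)/(1-\gamma)\rceil$.

\textbf{Correctness.} Consider a plan stored in round $j$. Within $S^*$, it stops only at states of $X_{j-1}\cup X_j$. Each of its go moves at a state $s\in S^*$ has payoff at least $o_s$. For moves of $\tau$ this holds because $X_{j-1}$ is closed. For the other moves it holds because their continuations are safe.

Put $N_k=X_k\cup\dots\cup X_{m+1}$. The $m+2$ sets $N_0\supseteq\dots\supseteq N_{m+1}$ have at most $m$ elements, so $N_k=N_{k+1}$ for some $k\le m$.

For each $s\in N_{k+1}$, let $P_{s,\mathrm{go}}$ be a plan stored for $s$ in a round later than $k$. For every other state-action pair, use the policy $\sigma_{X_k}$. Within $S^*$, all these plans stop only at states of $N_k=N_{k+1}$, and at those states going is deterred. All their go moves are at least as good as stopping. Hence the code is $0$-enforcing, and it is an exact SPE by Lemma~\ref{lem:penal}.

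\textbf{Runtime.} There are $m+1$ rounds, and each executes the body of step 2 at most $m$ times. With public randomization, each execution solves $O(m)$ linear systems. These systems are determined by the input and by the sets $X_{j-1}$, $X$ and $Z$, so the numbers do not grow from one execution to the next. Gaussian elimination therefore gives a strongly polynomial algorithm. In the pure version, each execution applies $T^\sigma$ a number of times that is polynomial in the input size and $1/(1-\gamma)$.
\end{proof}

\end{document}
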